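\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}

\DeclareMathOperator{\Ex}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\artanh}{artanh}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\GoF}{\mathrm{GoF}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}

\title{Sharp thresholds for finite-sample goodness-of-fit tests in valued stochastic blockmodels with latent blocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

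\begin{abstract}
A valued stochastic blockmodel (SBM) explains the counts or labels on the dyads of a network by a partition of its $n$ nodes into $k$ blocks. We determine how much misfit a valid test can detect when the partition is latent and the alternative gives every dyad its own parameter. For Poisson counts with intensities at most $\mu$ and any $k\le n/\log n$, the smallest detectable squared distance from the model is of order $\mu(n\log 2k+k\sqrt{n\log 2k})$, capped at the trivial value $\mu^2n^2$. For $\sqrt{n\log n}\ll k\ll n/\log n$ and $\mu\gg\sqrt{n\log k}/k$, there is a sharp threshold at $\sqrt2\,\mu k\sqrt{n\log k}$. It is attained by maximizing an exact conditional $p$-value over block assignments, a procedure whose level holds for every $n$. The same results hold for labeled SBMs with $N\ge2$ interactions per dyad, with $1/(2N)$ in place of $\mu$. For $N=1$, even a misfit of order $n^2$ can be undetectable. We also obtain finite-sample guarantees for selecting the number of blocks.
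\end{abstract}

\section{Introduction}

Blockmodels are the standard description of group structure in networks, and many tests of their fit are now available. There are spectral tests \cite{Lei}, adjusted chi-square tests \cite{ZA} and tests based on cycle counts \cite{JKTW}, all calibrated asymptotically. Universal inference gives finite-sample validity, with power guarantees against specified alternatives having a fixed number of blocks \cite{YWM}.

Algebraic statistics offers another route. Once the block assignment is fixed, an SBM is a log-linear model, and conditioning on its sufficient statistics gives an exact test \cite{DS,Karwa}. Almendra-Hern\'andez, Bakenhus, Karwa, Ogawa and Petrovi\'c \cite{ABKOP} develop this approach for Poisson and labeled networks, and pose the problem of testing a valued SBM with latent blocks against the general alternative. Their power analysis concerns the expectation of a statistic when two blocks are merged. In their discussion they consider the assignment with the largest conditional $p$-value, and they point out that it can overfit: when $k=n$, that $p$-value is always one.

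\emph{This paper asks how much misfit a valid test can detect.} Optimizing over $k^n$ assignments can hide some misfit. We want to know how much, and whether a better test could avoid the loss. We show that the loss is unavoidable. When there are many blocks, it cannot be reduced even by a constant factor.

\emph{Our contributions.} In Section~\ref{sec:models} we define $\rho^2$, the smallest squared distance from the $k$-block models at which some valid test is uniformly powerful. Put $\omega=\mu$ for Poisson counts with intensities at most $\mu$, and $\omega=1/(2N)$ for labeled networks with $N\ge2$ interactions per dyad. Our main result, Theorem~\ref{thm:main}, states that
\begin{align*}
\rho^2&\asymp\min\big\{\omega\big(n\log2k+k\sqrt{n\log 2k}\big),\ \omega^2n^2\big\}
&&\text{for }1\le k\le n/\log n,\\
\rho^2&=(\sqrt2+o(1))\,\omega\, k\sqrt{n\log k}
&&\text{for }\sqrt{n\log n}\ll k\ll n/\log n .
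\end{align*}
The first line holds at every sparsity. For Poisson counts, the second requires $\mu\gg\sqrt{n\log k}/k$, which includes every fixed $\mu$. We assume nothing about block sizes, separation of blocks, or recoverability of the assignment.

The optimal test, given in Section~\ref{sec:test}, uses the fibers of \cite{ABKOP} with a statistic that counts repeated interactions. Its power is established in Section~\ref{sec:power}. Section~\ref{sec:lower} contains the main technical step, a construction of blockmodels that are indistinguishable from unstructured overdispersion up to the exact threshold. Section~\ref{sec:main} combines the bounds and treats model selection. It also shows that the valued setting is essential: with one Bernoulli or categorical observation per dyad, $\rho^2$ is of order $n^2$.

\emph{Related results and techniques.} We use the minimax formulation of \cite{IS,Baraud}. The closest results that we know concern estimation in Bernoulli SBMs, where the optimal squared error at edge density $\mu$ is of order $\mu(n\log k+k^2)$ \cite{GLZ,KTV}. For large $k$ our separation is much smaller than this, so it cannot be reached by bounding the error of a fitted model. A composite null of growing complexity is studied for sparse Gaussian vectors in \cite{CV}, where optimizing a statistic over the null loses logarithmic factors. Our statistic is the classical one of \cite{PW} (see also \cite{Paninski}), and maximizing a $p$-value over a confidence set is due to \cite{BB}. Second moment bounds for SBMs with many blocks appear in \cite{BMNN}. Our truncation of the second moment follows the strategy of \cite{AV,NZ}.

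\section{Valued blockmodels and the general alternative}\label{sec:models}

Let $E$ be the set of dyads on $[n]$. A valued network $G=(G_e)_{e\in E}$ has independent entries, and dyad $e$ has its own parameter $\lambda_e$. We consider two sampling schemes from \cite{ABKOP}.

\paragraph{Poisson networks.} Here $G_e\sim\text{Poisson}(\lambda_e)$ with $0\le\lambda_e\le\mu$. We set $\omega=\mu$.

\paragraph{Labeled networks.} Here $G_e\sim\text{Multinomial}(N,\lambda_e)$, where $\lambda_e$ is a probability vector on $L\ge2$ labels. We view $G_e$ as the outcome of $N$ independent trials, and set $\omega=1/(2N)$. The number $N$ is fixed, and $N\ge2$ except in Proposition~\ref{prop:simple}.

\medskip
A block assignment $z\in[k]^n$ divides $E$ into \emph{block pairs} $ij$, $i\le j$, containing $n_{ij}$ dyads each. Empty block pairs are ignored. Let $P_z$ be the orthogonal projection that averages an array within each block pair, and put
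\[
d_z^2=\sum_{e\in E}|\lambda_e-(P_z\lambda)_e|^2,\qquad d_k(\lambda)^2=\min_{z\in[k]^n}d_z^2,
\]
where $|\cdot|$ is the Euclidean norm. The network follows a valued SBM with at most $k$ blocks exactly when $d_k(\lambda)=0$.

\begin{defn}[Minimax separation]
Fix $\alpha\in(0,1/2)$. We let $\rho^2$ be the infimum of all $t>0$ for which some test rejects with probability at most $\alpha$ whenever $d_k(\lambda)=0$, and with probability at least $1-\alpha$ whenever $d_k(\lambda)^2\ge t$.
\end{defn}

Throughout, we write
\[
H=n\log(2k),\qquad K=k(k+1)/2,\qquad r_k=H+k\sqrt H .
\]
An event of probability $e^{-H}$ for each $z$ costs $2^{-n}$ in a union bound over assignments. Unless stated otherwise, the constants $c,C,n_0$ depend only on $\alpha$ and $N$. The \emph{many-block regime} is
\begin{equation}\label{eq:regime}
n\to\infty,\qquad k/\sqrt{n\log n}\to\infty,\qquad k\log n/n\to0 .
\end{equation}

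\section{Testing goodness-of-fit with latent blocks}\label{sec:test}

\subsection{A statistic for the conditional test}

Let $T_{ij}$ be the sum of $g_e$ over the block pair $ij$. The \emph{fiber} of $g$ under $z$ is the set of networks with the same totals. If $d_z=0$, the conditional distribution on the fiber is free of parameters. In the Poisson case, each of the $T_{ij}$ edges falls independently on a uniform dyad of its block pair. In the labeled case, the labels of the $Nn_{ij}$ trials are uniformly permuted. Different block pairs are independent. These distributions can be sampled with the Markov bases of \cite{ABKOP}.

For Poisson and labeled networks respectively, define
\[
\GoF(g)=\sum_e g_e(g_e-1),\qquad
\GoF(g)=\sum_e\sum_{\ell=1}^L\frac{g_e^{(\ell)}(g_e^{(\ell)}-1)}{N(N-1)} .
\]
Let $\tilde G$ follow the distribution on the fiber of $g$ under $z$, and set
\[
p(z,g)=\prob\big(\GoF(\tilde G)\ge\GoF(g)\big),\qquad D_z=\GoF(g)-\Ex\GoF(\tilde G).
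\]

\begin{lemma}\label{lem:fiber}
In the Poisson case, $\Ex\GoF(\tilde G)=\sum_{i\le j}T_{ij}(T_{ij}-1)/n_{ij}$. If $D_z>0$, then $p(z,g)\le2\,\GoF(g)/D_z^2$ in the Poisson case and $p(z,g)\le2Nn^2/D_z^2$ in the labeled case.
\end{lemma}

\begin{proof}
The Poisson statistic is twice the number of pairs of edges on a common dyad. Within a block pair, these coincidences have probability $1/n_{ij}$ and are pairwise independent. This gives the mean, and shows that the variance is at most twice the mean.

In the labeled case, a transposition of two trials changes the statistic by at most $2$. The martingale that reveals the permutations one trial at a time therefore gives variance at most $4N|E|\le2Nn^2$. Both bounds now follow from Chebyshev's inequality.
\end{proof}

\subsection{Maximizing over block assignments}

In a sparse Poisson network, an assignment can absorb repeated edges into small block pairs whose fitted intensities far exceed $\mu$. We screen out such assignments.

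\begin{defn}[Admissible assignment]\label{def:adm}
In the Poisson case, let $s=\min\{1/24,\sqrt{H/K}\}$. Call a block pair \emph{crowded} if $T_{ij}>1+4\mu n_{ij}+\sqrt{\mu n_{ij}/s}$, and put
\[
R_z(g)=\sum_{ij\text{ crowded}}T_{ij}(T_{ij}-1)/n_{ij}.
\]
We call $z$ \emph{admissible} for $g$ if $R_z(g)\le(2/\alpha)\Ex_{\lambda\equiv\mu}R_z(G)$. In the labeled case every assignment is admissible.
\end{defn}

\begin{algorithm}[H]
\SetKwInOut{Input}{input}\SetKwInOut{Output}{output}
\Input{a network $g$, a number of blocks $k$, a level $\alpha$, and the bound $\mu$ in the Poisson case.}
\Output{a decision on the hypothesis $d_k(\lambda)=0$.}
\For{each $z\in[k]^n$ that is admissible for $g$}{
Compute the conditional $p$-value $p(z,g)$\;
If $p(z,g)>\alpha/2$, return ``do not reject''\;}
Return ``reject''\;
\caption{Goodness-of-fit test by the maximal conditional $p$-value}\label{alg}
\end{algorithm}

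\begin{prop}\label{prop:level}
For all $n$, $k$ and $\lambda$ with $d_k(\lambda)=0$, Algorithm~\ref{alg} rejects with probability at most $\alpha$.
\end{prop}

\begin{proof}
Take $z$ with $d_z=0$. Since $R_z$ increases with the totals, its mean is largest at $\lambda\equiv\mu$. By Markov's inequality, $z$ is inadmissible with probability at most $\alpha/2$. Also $\prob(p(z,G)\le\alpha/2)\le\alpha/2$.
\end{proof}

\section{Power under the general alternative}\label{sec:power}

We first bound the contribution of a single Poisson block pair.

\begin{lemma}\label{lem:pair}
Let $T\sim\text{Poisson}(\Lambda)$ with $\Lambda\le m$, and let $0<s\le1/24$. Put
\[
X=\frac{(T-\Lambda)^2-T}{m},\quad A=\{T\le1+4m+\sqrt{m/s}\},\quad \vartheta=\min\{1,s(1+1/m)\}.
\]
Then, for an absolute constant $C$,
\[
\log\Ex e^{sX\one_A}\le s^2(1+C\vartheta),\qquad \Ex[T(T-1)\one_{A^c}]\le Cms\vartheta .
\]
\end{lemma}

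\begin{proof}
The Poisson moments give $\Ex X=0$, $\Ex X^2=2\Lambda^2/m^2\le2$ and $\Ex X^4\le C(\Lambda^2+\Lambda^4)/m^4$. Hence $\Ex|X|^3\le C(1+1/m)$.

On $A^c$ we have $T-1>4\Lambda$, so
\[
mX=T(T-1)-2\Lambda T+\Lambda^2\ge T(T-1)/2\ge m/(2s).
\]
It follows that $\Ex[X\one_A]\le0$. It also gives the second claim:
\[
\Ex[T(T-1)\one_{A^c}]/m\le2\Ex[X;\,X\ge1/(2s)]\le\min\{4s\Ex X^2,\ 8s^2\Ex|X|^3\}.
\]

For the first claim, suppose that $m\le1/s$. On $A$, either $T\le1$ and $X\le m$, or $T\le2(T-1)\le10\sqrt{m/s}$. In both cases $sX\le100$. Now use
\[
e^y\le1+y+y^2/2+C\min\{y^2,|y|^3\}\qquad(y\le100).
\]
If $m>1/s$, then $T\le6m$ on $A$. Bernstein's inequality gives $\prob(|T-\Lambda|\ge x)\le2e^{-x^2/(6m)}$ for $x\le6m$. Thus $\Ex e^{|X|\one_A/12}\le C$, and Taylor's formula gives $\Ex e^{sX\one_A}\le1+s^2+Cs^3$.
\end{proof}

\begin{thm}\label{thm:power}
Algorithm~\ref{alg} rejects with probability at least $1-\alpha$ in each of the following cases.
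\begin{enumerate}
\item[(a)] $n\ge n_0$, $1\le k\le n$, and $d_k(\lambda)^2\ge C\omega r_k$.
\item[(b)] \eqref{eq:regime} holds, $\mu k/\sqrt H\to\infty$ in the Poisson case, $\varepsilon>0$ is fixed, $n$ is large, and $d_k(\lambda)^2\ge(1+\varepsilon)\sqrt2\,\omega k\sqrt H$.
\end{enumerate}
\end{thm}

\begin{proof}
In both models we will write
\begin{equation}\label{eq:decomp}
D_z\ge d_z^2+I_z+V-U_z,
\end{equation}
with the following properties.
\begin{enumerate}
\item[(i)] $V$ does not depend on $z$ or $k$, and $\Ex V^2\le C\omega^2n^2$.
\item[(ii)] With probability at least $1-2^{-n}$, $I_z\ge-6d_z\sqrt{\omega H}-\omega H$ for all $z$.
\item[(iii)] With probability at least $1-2^{-n}$, $U_z\le C\omega r_k$ for all admissible $z$. In case (b), the bound $(2+o(1))\omega\sqrt{KH}$ holds with probability tending to one.
\end{enumerate}
These suffice. Indeed, with probability at least $1-\alpha/2$ we have $|V|\le C\omega n$ and, in the Poisson case, $\GoF(G)\le C\mu^2n^2$, because $\Ex\GoF(G)=\sum\lambda_e^2$. By Lemma~\ref{lem:fiber}, $p(z,G)\le\alpha/2$ then holds as soon as $D_z\ge C\omega n$. This follows from \eqref{eq:decomp} for every admissible $z$. In case (b), we use $2\sqrt{KH}\sim\sqrt2k\sqrt H$ and $H=o(k\sqrt H)$.

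\emph{Poisson networks.} Let $W=G-\lambda$ and $\Lambda_{ij}=\Ex T_{ij}$. Expanding $G_e(G_e-1)$ and $T_{ij}(T_{ij}-1)$ gives \eqref{eq:decomp} with equality, where
\[
I_z=2\langle\lambda-P_z\lambda,W\rangle,\quad V=\sum_e(W_e^2-G_e),\quad
U_z=\sum_{i\le j}\frac{(T_{ij}-\Lambda_{ij})^2-T_{ij}}{n_{ij}}.
\]
We have $\Ex V^2=2\sum\lambda_e^2$, which gives (i). The sum $I_z/2$ has variance at most $\mu d_z^2$ and coefficients bounded by $\mu$, so Bernstein's inequality gives (ii).

For (iii), apply Lemma~\ref{lem:pair} to each block pair with $m=\mu n_{ij}$ and with $s$ from Definition~\ref{def:adm}. Put $\vartheta=\min\{1,s(1+1/\mu)\}$. Then $U_z\le\mu\sum X_{ij}\one_{A_{ij}}+R_z$. Admissibility gives $R_z\le C\mu Ks\vartheta$. Chernoff's bound and a union bound over $z$ give
\[
U_z\le\mu\big(H/s+Ks(1+C\vartheta)\big).
\]
This is at most $C\mu r_k$. In case (b), $s=\sqrt{H/K}$ and $\vartheta\to0$, so it equals $(2+o(1))\mu\sqrt{KH}$.

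\emph{Labeled networks.} Encode trial $t$ by a coordinate unit vector $\xi_t$, with mean $\lambda_t$, and let $w_t=\xi_t-\lambda_t$. For a dyad or block pair $B$, let $A_B(\xi)$ be the average of $\langle\xi_t,\xi_{t'}\rangle$ over pairs of distinct trials in $B$. Then
\[
D_z=\sum_eA_e(\xi)-\sum_{i\le j}n_{ij}A_{ij}(\xi).
\]
Consider a block pair with $M=Nn_{ij}$ trials and average parameter $\bar\lambda$. Substituting $\xi=\lambda+w$, its terms of degree zero and one in $w$ are
\[
\frac M{M-1}\Big(\sum_e|\lambda_e-\bar\lambda|^2+\frac2N\sum_t\langle\lambda_t-\bar\lambda,w_t\rangle\Big).
\]
So \eqref{eq:decomp} holds with $I_z$ the sum of the linear terms, $V=\sum_eA_e(w)$, and $U_z=\sum X_{ij}$, where
\[
X_{ij}=\frac{|\sum_tw_t|^2-\sum_t|w_t|^2}{N(M-1)} .
\]
The terms of $V$ are independent, centered and bounded, which gives (i). Hoeffding's inequality gives $\prob(I_z<-4d_z\sqrt{H/N})\le e^{-H}$, and hence (ii).

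A trial with probability vector $p$ has a covariance matrix $\Sigma$ with
\[
\textstyle\tr\Sigma^2=\sum p_\ell^2-2\sum p_\ell^3+(\sum p_\ell^2)^2\le\sum p_\ell^2-(\sum p_\ell^2)^2\le1/4 .
\]
Thus $X_{ij}$ is centered and $\Var X_{ij}\le2\omega^2M/(M-1)$. Moreover $|X_{ij}|\le2+|\sum w_t|^2/M$. This has uniformly exponential tails, by the bounded differences inequality for $|\sum w_t|$, whose mean is at most $\sqrt M$. So for $0\le s\le c$,
\[
\log\Ex e^{sX_{ij}}\le\omega^2s^2M/(M-1)+Cs^3 .
\]
Taking $s=\min\{c,\sqrt{H/K}\}$ proves the first part of (iii).

For the second part, fix an integer $m\ge2$. Taking $s=\omega^{-1}\sqrt{H/K}$ shows that the block pairs with $n_{ij}\ge m$ contribute at most $(2+1/m+o(1))\omega\sqrt{KH}$, for all $z$. The sum over the other pairs depends only on the blocks with at most $m$ nodes. There are at most $(n+1)^{mk}=e^{o(H)}$ choices of these blocks, so Chernoff's bound makes that sum at most $o(\sqrt{KH})$ for all $z$. Since $m$ is arbitrary, (iii) follows.
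\end{proof}

\begin{rmk}
If $\mu\ge\log n$, then $\prob(\max_eG_e>4\mu)\le n^2e^{-2.5\mu}\to0$, and outside this event every assignment is admissible. The screen may then be omitted. The resulting test does not use $\mu$ and is valid for unbounded intensities. In this case and in the labeled case, the power bounds also hold for the plug-in and partial-Bayes $p$-values of \cite{ABKOP} computed with our statistic, since both are at most $\max_zp(z,g)$.
\end{rmk}

\section{Hidden blocks that imitate overdispersion}\label{sec:lower}

Let $P_+$ and $P_-$ be two dyad distributions. Put
\[
Q=\frac{P_++P_-}2,\qquad h=\frac{dP_+-dP_-}{dP_++dP_-},\qquad\kappa=\Ex_Qh^2 .
\]
Then $dP_\pm=(1\pm h)\,dQ$, $|h|\le1$ and $\Ex_Qh=0$. Given a random array of signs $S=(S_e)$, draw the $G_e$ independently from $P_{S_e}$, and call the resulting mixture $\prob_S$. Independent uniform signs give the product measure $\Q=Q^{\otimes E}$. In general,
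\begin{equation}\label{eq:LR}
\frac{d\prob_S}{d\Q}=\Ex_S\prod_e(1+S_eh_e),\qquad h_e=h(G_e).
\end{equation}
We call $S$ a \emph{$k$-block array} if each realization is constant on the block pairs of some $z\in[k]^n$. Our aim is to find such arrays with $\prob_S$ close to $\Q$.

\subsection{Few blocks}

\begin{prop}\label{prop:few}
There are absolute constants $c,k_0$ such that, if $k\ge k_0$ and $n\kappa\le c\log k$, then some $k$-block array satisfies $\chi^2(\prob_S\|\Q)\le16/k$.
\end{prop}

\begin{proof}
Choose $q=4^m$ with $k/8<q\le k/2$. Give the nodes independent uniform labels $(\sigma_u,x_u,y_u)\in\{\pm1\}\times\mathbb F_2^m\times\mathbb F_2^m$, and set
\[
S_{uv}=\sigma_u\sigma_v(-1)^{x_u\cdot y_v+x_v\cdot y_u}.
\]
Let $F\subseteq E$ have adjacency matrix $A$ of rank $j$ over $\mathbb F_2$. Then $\Ex\prod_{e\in F}S_e$ equals $2^{-mj}$ if all degrees in $F$ are even, and zero otherwise. Expanding \eqref{eq:LR} gives
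\[
\chi^2(\prob_S\|\Q)=\sum_{j\ge2}q^{-j}W_j,
\]
where $W_j$ is the sum of $\kappa^{|F|}$ over graphs of rank $j$ with even degrees. Put $d=\max\{1,n\kappa\}$. We show that $W_j\le e^{Cdj}$, and for this we may take $\kappa=d/n$.

A graph with even degrees and $v$ non-isolated nodes has at least $v$ edges. So the graphs with $v\le3j$ contribute at most
\begin{equation}\label{eq:caseA}
\sum_{v\le\min\{3j,n\}}\frac{n^v}{v!}\,\frac{(v^2\kappa/2)^v}{v!}\,e^{v^2\kappa/2}\le e^{Cdj}.
\end{equation}

If $v>3j$, choose a set $I$ of $j$ nodes whose rows form a basis of the row space. By symmetry of $A$, the matrix $A_{II}$ is invertible and $A=A_{\cdot I}A_{II}^{-1}A_{I\cdot}$. Hence $F$ is determined by its edges meeting $I$, and each non-isolated node outside $I$ has a neighbor in $I$. If it has exactly one, it also lies on an edge avoiding $I$, and we charge it a factor $\kappa^{1/2}$ from that edge. The possible neighborhoods in $I$ of such a node thus have total weight
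\[
w=j\kappa^{3/2}+\sum_{i\ge2}\binom ji\kappa^i\le(j\kappa)^{3/2}(1+\sqrt d\,e^d).
\]
There are more than $2j$ such nodes, and $1+w\le(1+\kappa)^j$. So these graphs contribute at most
\begin{equation}\label{eq:caseB}
\binom nj(1+\kappa)^{j^2/2}\binom n{2j}w^{2j}(1+w)^n\le e^{Cdj}.
\end{equation}
For suitable $c$ and $k_0$ we obtain $W_j\le q^{j/2}$, and the series is at most $2/q$.
\end{proof}

\begin{rmk}\label{rmk:lowdeg}
Suppose that $d^3\le n$, and count only graphs with at most $n/d^2$ edges. Then $v^2\kappa\le v$, $w\le2(j\kappa)^{3/2}$ and $nw\le2j$, so \eqref{eq:caseA} and \eqref{eq:caseB} improve to $(Cd^3)^j$. Consequently, if $d=o(k^{1/3})$, any sum of functions of at most $n/d^2$ dyads each has means under $\prob_S$ and $\Q$ that differ by $o(1)$ times its standard deviation under $\Q$.
\end{rmk}

\subsection{Many blocks}

The obvious construction gives independent signs to all block pairs. It inflates the variance of the node degrees, which reveals the blocks. We instead arrange the blocks in groups and make the signs sum to zero across each group. With large groups, this costs an arbitrarily small part of the constant.

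Besides the bounded differences inequality \cite{BLM}, we use two standard facts.
\begin{itemize}
\item Multinomial counts are negatively associated \cite{JP}. In particular, $\Ex\prod f_i(R_i)\le\prod\Ex f_i(R_i)$ for nonnegative increasing $f_i$.
\item Talagrand's convex distance inequality \cite[Theorem 4.1.1]{Tal}. If a set $A$ in a finite product probability space has probability at least $1/2$, there is a function $D\ge0$ with $\Ex e^{D/4}\le2$ and the following property. For each point $y$ and weights $w_u\ge0$, some $y'\in A$ satisfies $\sum_uw_u\one\{y_u\ne y'_u\}\le(D(y)\sum_uw_u^2)^{1/2}$.
\end{itemize}

\begin{thm}\label{thm:many}
Assume \eqref{eq:regime}, and let $\kappa_*=\sqrt8\,k\sqrt H/n^2$. Suppose that $\kappa\le(1-\varepsilon)\kappa_*$ for a fixed $\varepsilon\in(0,1)$, and that $\Ex_Qh^4=o(\kappa_*)$. Then there are $k$-block arrays with $\TV(\prob_S,\Q)\to0$.
\end{thm}

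\begin{proof}
Fix an even integer $m$ with $(1-\varepsilon)m^2<(m-1)^2$. In this proof, constants $C$ depend only on $m$. Put
\[
q=\lfloor k/m\rfloor,\quad b=n/q,\quad\beta=\artanh\kappa,\quad s=\kappa_*b^2,\quad J=\frac{\kappa^2n^2b^2}{8(m-1)^2}.
\]
For large $n$ we have $J\le(1-\varepsilon)H$. We will repeatedly use
\begin{equation}\label{eq:scales}
\beta^2=O\Big(\frac{\log k}{nb^2}\Big),\quad s\to0,\quad q^2s^2\asymp H,\quad\frac b{\log n}\to\infty,\quad\frac bq\to0 .
\end{equation}

Give the nodes independent uniform labels $z_u=(a_u,\sigma_u)\in[q]\times[m]$. We call $a_u$ the \emph{group} of $u$. The dyads with a given unordered pair of groups form a \emph{tile}. Draw a uniform sign $\tau_{ij}=\tau_{ji}$ for each tile. For each ordered pair $(i,j)$, draw a uniform function $x_{ij}:[m]\to\{\pm1\}$ with sum zero. All these choices are independent. The $k$-block array is
\[
S_{uv}=\tau_{a_ua_v}\,x_{a_ua_v}(\sigma_u)\,x_{a_va_u}(\sigma_v).
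\]
Since $b\gg\log n$, there is a sequence $\zeta_n\to0$ such that, with probability tending to one, every block has at most $(1+\zeta_n)b/m$ nodes. Call such $z$ \emph{regular}. Its groups have at most $2b$ nodes.

For $\gamma\in[1/2,1]$ define $\Lcal_z^\gamma=\Ex_{\tau,x}\prod_e(1+\sqrt\gamma S_eh_e)$. The likelihood ratio \eqref{eq:LR} is $\Ex_z\Lcal^1_z$. With primes denoting an independent copy, put
\[
Z^\gamma(z,z')=\Ex_\Q[\Lcal_z^\gamma\Lcal_{z'}^\gamma]=\Ex_{\tau,x,\tau',x'}\prod_e(1+\gamma\kappa S_eS'_e).
\]
A \emph{cell} is the intersection of a group of $a$ with a group of $a'$. Let $R$ be the $q\times q$ matrix of cell sizes, and let
\[
X=\sum_{i,i'}R_{ii'}(R_{ii'}-1),\qquad Y=\tr\big[(RR^\top)^2\big].
\]
Thus $Y$ counts the quadruples of nodes with $a_{u_1}=a_{u_2}$, $a'_{u_2}=a'_{u_3}$, $a_{u_3}=a_{u_4}$ and $a'_{u_4}=a'_{u_1}$. When all groups have at most $2b$ nodes, we have $\|R\|_{\rm op}\le2b$, and so
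\begin{equation}\label{eq:Ycrude}
Y\le4b^2(n+X),\qquad Y\le16qb^4 .
\end{equation}

\emph{Step 1: averaging over the tile signs.}
Assume that all groups have at most $2b$ nodes. Call an unordered pair of distinct dyads \emph{linked} if they share a tile under both $a$ and $a'$. Put
\[
\Gamma=\sum_{\{e,f\}\text{ linked}}S_eS_fS'_eS'_f,\qquad\beta_\gamma=\artanh(\gamma\kappa)\le\gamma\beta .
\]
Note that $\Gamma$ does not depend on $\tau,\tau'$. We claim that
\begin{equation}\label{eq:ising}
\Ex_{\tau,\tau'}\prod_e(1+\gamma\kappa S_eS'_e)\le\exp(\beta_\gamma^2\Gamma+n^2\beta^4+2\beta^4Y^2).
\end{equation}
Let $B_{tt'}$ be the number of dyads in tile $t$ of $a$ and tile $t'$ of $a'$. On these dyads write $S_eS'_e=\epsilon_e\tau_t\tau'_{t'}$, and let $w=\sum\epsilon_e$. They contribute the factor
\[
\frac{\cosh(\beta_\gamma w)}{(\cosh\beta_\gamma)^{B_{tt'}}}\,\big(1+\tau_t\tau'_{t'}\tanh(\beta_\gamma w)\big).
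\]
Since $y^2/2-y^4/12\le\log\cosh y\le y^2/2$, the product of the fractions is at most $\exp(\beta_\gamma^2\Gamma+n^2\beta^4)$.

The expected product of the remaining factors is a sum over subgraphs with even degrees of the bipartite graph on tiles. Its edge weights are at most $\beta B_{tt'}$ in absolute value. Each such subgraph is an edge-disjoint union of cycles, so the sum is at most
\[
\exp\Big(\sum_{j\ge2}\beta^{2j}\tr\big[(BB^\top)^j\big]\Big).
\]
Let $\Pi$ be the zero-one matrix sending ordered pairs of groups to unordered pairs. Then $\|\Pi\|_{\rm op}^2=2$, and $B\le\frac12\Pi(R\otimes R)\Pi^\top$ entrywise. Therefore
\[
\tr\big[(BB^\top)^j\big]\le\big(\tr\big[(RR^\top)^j\big]\big)^2\le Y^2(16b^4)^{j-2}.
\]
As $\beta^2b^4\to0$, this proves \eqref{eq:ising}.

\emph{Step 2: small overlaps.}
We show that there is a constant $\phi_0>0$, depending only on $m$, such that
\begin{equation}\label{eq:small}
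\Ex_{z,z'}[Z^1;\ z,z'\text{ regular},\ X\le3\phi_0nb]\le1+o(1).
\end{equation}
Write a linked pair as $e=uv$, $f=u'v'$ with $a_u=a_{u'}$ and $a_v=a_{v'}$. Call it \emph{aligned} if the same equalities hold for $a'$. Otherwise $a'_u=a'_{v'}$ and $a'_v=a'_{u'}$, and there are at most $Y$ such pairs. At most $X^2$ aligned pairs consist of disjoint dyads.

Dyads $uv$ and $uw$ are linked exactly when $v$ and $w$ share a cell. Their term in $\Gamma$ is $y^u_vy^u_w$, where $y^u_v=x_{a_va_u}(\sigma_v)\,x'_{a'_va'_u}(\sigma'_v)$. Allowing $u\in\{v,w\}$ adds $X$ terms, so
\[
\Gamma\le2X^2+Y+\sum_u\ \sum_{\substack{v<w\\\text{in one cell}}}y^u_vy^u_w .
\]
Fix $a,a',x,x'$ and $u$. Because the functions $x_{ij}$ sum to zero, the $y^u_v$ are independent uniform signs as $\sigma,\sigma'$ vary. Let $t=n\beta^2$, so that $tb\to0$. In a cell of size $j$ with $2\le j\le2b$, comparison with a Gaussian gives
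\[
\Ex\exp\Big(t\sum_{v<w}y^u_vy^u_w\Big)\le(1-tj)^{-1/2}e^{-tj/2}\le e^{t^2j(j-1)} .
\]
Jensen's inequality over $u$ and \eqref{eq:ising} now give $\Ex_{\sigma,\sigma'}Z^1\le e^\Phi$, where
\[
\Phi=\beta^2(2X^2+Y)+n^2\beta^4(X+1)+2\beta^4Y^2 .
\]
Fix any $a$ with groups of size at most $2b$. It remains to control $X$ and $Y$ as $a'$ varies.

For $X$, put $\eta=\log q/(24b)$ and $\nu=2b/q$. Both tend to zero. A cell has size $j$ with probability at most $\nu^j/j!$. Using $e^y-1\le ye^y$ and writing $j=l+2$, we get
\[
\Ex e^{\eta R_{ii'}(R_{ii'}-1)}-1\le\eta\nu^2\sum_{0\le l\le2b}\frac{\nu^l}{l!}e^{\eta(l+1)(l+2)}\le3\eta\nu^2 .
\]
For the last inequality, the term with $l\ge1$ is at most $(e\nu e^{6\eta l}/l)^l$. The base is log-convex in $l$, and is at most $1/2$ at both $l=1$ and $l=2b$. The rows of $R$ are independent multinomials, so negative association gives $\Ex e^{\eta X}\le e^{12\eta b^2}$. Hence $\Xi=\eta(X-12b^2)_+$ satisfies $\prob(\Xi>y)\le e^{-y}$.

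For $Y$, the entry $(RR^\top)_{ij}$ counts pairs from groups $i$ and $j$ that agree under $a'$. Agreements of different unordered pairs are pairwise independent. So the second moment of this entry is $O(b^4/q^2+b^2/q)$ for $i\ne j$, and $O(b^2)$ for $i=j$. It follows that $\Ex Y=O(b^4+nb)$ and $\beta^2\Ex Y\to0$.

Apply Talagrand's inequality to $A=\{Y\le2\Ex Y\}$, with $w_u$ the number of counted quadruples containing $u$. If the groups of $a'$ have at most $2b$ nodes, then $w_u\le32b^3$ and $\sum w_u\le4Y$. Thus $Y\le2\Ex Y+\sqrt{128b^3DY}$, which implies
\[
Y\le4\Ex Y+128b^3D .
\]
In particular $\beta^2Y\le o(1)(1+D)$. We also have
\[
\beta^4Y^2\le\beta^2X^2+o(1)(1+D).
\]
For $X\ge n$, this follows from \eqref{eq:Ycrude}. For $Y\le8\Ex Y$, it is immediate. In the remaining case, $Y^2\le(8b^2n)(256b^3D)$, and $\beta^4b^5n=O(\log^2k/q)\to0$.

Combining these estimates with \eqref{eq:scales}, we find that whenever the groups of $a'$ have at most $2b$ nodes,
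\[
\Phi\le o(1)(1+D+\Xi)+8(\beta/\eta)^2\,\Xi^2 .
\]
Since $\beta/\eta\to0$, the right side tends to zero in probability. On $\{X\le3\phi_0nb\}$, its last term is at most $(24\phi_0nb\beta^2/\eta)\,\Xi\le C\phi_0\Xi$. Choose $\phi_0$ so that this is at most $\Xi/10$. By Cauchy--Schwarz, $e^{2\Phi}$ has bounded expectation on the event in question. Uniform integrability proves \eqref{eq:small}.

\emph{Step 3: large overlaps.}
Fix a small $\delta\in(0,\min\{\phi_0,1\})$. Let $\phi$ be the fraction of nodes in cells of size at least $\delta b$. For regular $z,z'$, the condition $\phi<\phi_0$ implies $X\le3\phi_0nb$.

Fix a regular $z$. Each of its groups contains at most $l=\lceil2/\delta\rceil$ large cells. Choose the set of nodes in large cells, and a list of $l$ values of $a'$ for each group. This shows that any given value of $\phi$ has probability at most
\begin{equation}\label{eq:entropy}
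2^nq^{lq}(l/q)^{\phi n}=e^{-\phi H+o(H)}.
\end{equation}

Next we bound $Z^\gamma$ for regular $z,z'$. Set $c_{uu'}=1$ if $z_u=z_{u'}$, $c_{uu'}=-1/(m-1)$ if only the groups agree, and $c_{uu'}=0$ otherwise. Regularity gives
\[
\sum_{u'}c_{uu'}^2\le(1+o(1))\,b/(m-1).
\]
An aligned pair whose two tiles each join distinct groups has a term in $\Gamma$ with mean $c_{uu'}c_{vv'}c'_{uu'}c'_{vv'}$ over $x,x'$. Each such pair corresponds to four ordered quadruples $(u,u',v,v')$. By \eqref{eq:Ycrude}, there are $O(qb^4)$ other linked pairs.

The sum $\sum_{u'}|c_{uu'}c'_{uu'}|$ is at most $\delta b$ if $u$ is in a small cell. For every $u$, it is at most $(1+o(1))b/(m-1)$ by Cauchy--Schwarz. Therefore
\begin{equation}\label{eq:mean}
\beta^2\Ex_{x,x'}\Gamma\le\frac{\beta^2}4\Big(\sum_{u,u'}|c_{uu'}c'_{uu'}|\Big)^2+o(H)\le2\phi^2J+C\delta H .
\end{equation}
Changing one of the $2q^2$ functions $x_{ij},x'_{ij}$ changes $\beta^2\Gamma$ by $O(s^2)$. By the bounded differences inequality,
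\[
\log\Ex_{x,x'}e^{\beta_\gamma^2\Gamma}\le\beta_\gamma^2\Ex_{x,x'}\Gamma+O(q^2s^4).
\]
Also $\beta^4Y^2=O(q^2s^4)$, and $q^2s^4=o(H)$. Now \eqref{eq:ising} and \eqref{eq:mean} give
\begin{equation}\label{eq:large}
\log Z^\gamma(z,z')\le2\gamma^2\phi^2J+C\delta H .
\end{equation}

\emph{Step 4: truncation.}
Fix a regular $z$ and $\gamma\in[1/2,1)$. Let $\prob_z$ be the law with density $\Lcal^1_z$ relative to $\Q$. We show that, with $\prob_z$-probability tending to one uniformly in $z$,
\begin{equation}\label{eq:trunc}
\Lcal^1_z\le\exp\big((1-\gamma)^2J+C\delta H\big)\,\Lcal^\gamma_z .
\end{equation}
Both densities factor over tiles. A tile has at most $4b^2$ dyads, and its factor is
\[
\ell^\gamma=1+\gamma U+O_\gamma,\qquad U=\sum_{e<f}\Ex[S_eS_f\mid z]\,h_eh_f .
\]
Here $O_\gamma$ collects the products of at least four distinct $h_e$, since odd products vanish on averaging over $\tau$. By orthogonality, $\Ex_\Q U^2=O(s^2)$ and $\Ex_\Q O_\gamma^2=O(s^4)$. In the expansion of $\Ex_\Q U^4$, a term vanishes if some dyad occurs exactly once. The remaining terms involve two, three or four dyads, so
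\[
\Ex_\Q U^4\le(4b^2\Ex_Qh^4)^2+O(s^3)=o(s^2).
\]
Consequently $\Upsilon=|\ell^1-1|+|\ell^\gamma-1|$ satisfies $\Ex_\Q[\Upsilon^2;\Upsilon>\xi]=o(s^2)$ for every fixed $\xi>0$.

Define $\Psi(x,y)=x^{1+\delta}y^{-\delta}-y-(1+\delta)(x-y)$. Then $0\le\Psi\le(x-y)^2/y$, and $\Psi\sim\frac12\delta(1+\delta)(x-y)^2$ as $(x,y)\to(1,1)$.

The parameters of a tile take at most $M=2^{2m+1}$ equally likely values. Keep only the largest product in the average defining $\ell^1$, and use $1+\sqrt\gamma\,t\ge(1+t)^{\sqrt\gamma}$. This gives $\ell^\gamma\ge(\ell^1)^{\sqrt\gamma}/M$, so $\ell^1/\ell^\gamma\le M\max\{1,\ell^1\}$. Treating $\ell^\gamma\ge1/2$ and $\ell^\gamma<1/2$ separately, we obtain $\Psi(\ell^1,\ell^\gamma)\le C\Upsilon^2$. Hence
\[
\Ex_{\prob_z}(\ell^1/\ell^\gamma)^\delta=1+\Ex_\Q\Psi(\ell^1,\ell^\gamma)
\le1+\tfrac12\delta(1+\delta)(1-\gamma)^2\Ex_\Q U^2+o(s^2).
\]
By \eqref{eq:mean} with $z'=z$, the sum of $\Ex_\Q U^2$ over tiles is at most $2J+C\delta H$. Multiplying over the at most $q^2$ tiles gives
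\[
\log\Ex_{\prob_z}(\Lcal_z^1/\Lcal_z^\gamma)^\delta\le\delta\big((1-\gamma)^2J+C\delta H\big).
\]
Markov's inequality proves \eqref{eq:trunc}, with a larger $C$.

\emph{Step 5: conclusion.}
Let $\mathcal E_z$ be the event that \eqref{eq:trunc} holds for all $\gamma$ in a finite $\delta$-net of $[1/2,1)$. Put
\[
\tilde\Lcal=\Ex_z[\Lcal^1_z\one_{\mathcal E_z};\ z\text{ regular}].
\]
Then $0\le\tilde\Lcal\le d\prob_S/d\Q$, and $\Ex_\Q\tilde\Lcal\to1$ by Step 4. By \eqref{eq:small}, the pairs with $\phi<\phi_0$ contribute at most $1+o(1)$ to $\Ex_\Q\tilde\Lcal^2$.

For any other pair, choose $\gamma$ in the net within $\delta$ of $1/(1+\phi^2)$. By \eqref{eq:large} and \eqref{eq:trunc},
\begin{align*}
\log\Ex_\Q[\Lcal_z^1\Lcal_{z'}^1\one_{\mathcal E_z\cap\mathcal E_{z'}}]
&\le2\big((1-\gamma)^2+\gamma^2\phi^2\big)J+C\delta H\\
&\le\frac{2\phi^2}{1+\phi^2}J+C\delta H\ \le\ \phi J+C\delta H .
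\end{align*}
By \eqref{eq:entropy} and $J\le(1-\varepsilon)H$, these pairs contribute at most $n\exp(-\varepsilon\phi_0H+C\delta H)$. This tends to zero if $\delta$ is small enough. So $\tilde\Lcal\to1$ in $L^2(\Q)$, and therefore $d\prob_S/d\Q\to1$ in $L^1(\Q)$.
\end{proof}

\section{Separation thresholds and model selection}\label{sec:main}

Let $P_\pm$ have parameters $\lambda_\pm$ with $|\lambda_+-\lambda_-|=2\Delta$. For a $k$-block array, $\prob_S$ is a mixture of null distributions. The next lemma shows that $\Q$ is essentially a mixture of distant alternatives.

\begin{lemma}\label{lem:reduce}
Let $k\le n/\log n$. If some mixture of SBMs with at most $k$ blocks is within total variation distance $1/2-\alpha$ of $\Q$, then $\rho^2\ge(1-o(1))\Delta^2n^2/2$, uniformly in $k$ and $\lambda_\pm$.
\end{lemma}

\begin{proof}
Let $S$ consist of independent uniform signs, and put $\lambda_e=\lambda_{S_e}$. Then
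\[
d_k(\lambda)^2=\Delta^2\big(|E|-\max_z\|P_zS\|^2\big).
\]
For a standard Gaussian vector $W$,
\[
\Ex e^{\|P_zS\|^2/4}=\Ex e^{\langle P_zW,S\rangle/\sqrt2}\le\Ex e^{\|P_zW\|^2/4}\le2^{K/2}.
\]
So with probability at least $1-2^{-n}$, $\max_z\|P_zS\|^2\le2K+4H=o(n^2)$. A test with power $1-\alpha$ at all these $\lambda$ rejects with $\Q$-probability at least $1-\alpha-2^{-n}$. A test of level $\alpha$ rejects with $\Q$-probability at most $1/2$. For large $n$, no test does both.
\end{proof}

\begin{thm}[Minimax separation]\label{thm:main}
Consider Poisson networks with any $\mu>0$, or labeled networks with $N\ge2$ and any $L\ge2$.
\begin{enumerate}
\item[(a)] For $n\ge n_0$ and $1\le k\le n/\log n$,
\[
c\min\{\omega r_k,\omega^2n^2\}\le\rho^2\le C\min\{\omega r_k,\omega^2n^2\}.
\]
\item[(b)] Assume \eqref{eq:regime}, and $\mu k/\sqrt{n\log k}\to\infty$ in the Poisson case. Then for every fixed $\alpha\in(0,1/2)$,
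\[
\rho^2=(\sqrt2+o(1))\,\omega\,k\sqrt{n\log k}.
\]
\end{enumerate}
Algorithm~\ref{alg} attains both upper bounds.
\end{thm}

\begin{proof}
The upper bounds follow from Proposition~\ref{prop:level} and Theorem~\ref{thm:power}, together with the fact that $d_k(\lambda)^2<C\omega^2n^2$ for every $\lambda$.

For the lower bounds, let $\Delta\le\omega/2$. In the Poisson case take $\lambda_+=\mu$ and $\lambda_-=\mu-2\Delta$. In the labeled case take
\[
\lambda_\pm=\big(\tfrac12\pm\Delta/\sqrt2,\ \tfrac12\mp\Delta/\sqrt2,\ 0,\dots,0\big).
\]
In general $\kappa\le\int(\sqrt{dP_+}-\sqrt{dP_-})^2$. In the two cases this gives, respectively,
\begin{equation}\label{eq:kappa}
\kappa\le\frac{4\Delta^2}{(\sqrt{\lambda_+}+\sqrt{\lambda_-})^2}\le\frac{4\Delta^2}\omega,
\qquad\kappa\le2\big(1-(1-2\Delta^2)^{N/2}\big)\le\frac{\Delta^2}\omega .
\end{equation}

For (b), take $\Delta^2=(1-2\varepsilon)\omega\kappa_*$. Since $\kappa_*/\omega\to0$, we have $\Delta/\omega\to0$, and \eqref{eq:kappa} gives $\kappa\le(1-\varepsilon)\kappa_*$ for large $n$.

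We check the fourth moment condition. In the labeled case $|h|=O(\Delta)$, so $\Ex_Qh^4=O(\kappa_*^2)$. In the Poisson case $h=\tanh(\ell/2)$, where $\ell=G_e\log(\lambda_+/\lambda_-)-2\Delta$. Under $P_\pm$, the variable $\ell$ has mean $O(\kappa_*)$ and fourth central moment $O((\Delta/\mu)^4(\mu^2+\mu))$. So $\Ex_Qh^4=O(\kappa_*^2+\kappa_*^2/\mu)=o(\kappa_*)$.

Theorem~\ref{thm:many} and Lemma~\ref{lem:reduce} now give $\rho^2\ge(1-2\varepsilon-o(1))\sqrt2\,\omega k\sqrt H$. This proves (b), since $\varepsilon$ is arbitrary.

For (a), we verify the hypothesis of Lemma~\ref{lem:reduce} with $\Delta^2=c\min\{\omega r_k/n^2,\omega^2\}$, in three ranges of $k$.

First, there is a constant $A$ with the following property. If $n\ge A$, $A\sqrt{n\log n}\le k'\le n/(A\log n)$ and $\kappa\le\kappa_*(k')/A$, then some $k'$-block array has $\TV(\prob_S,\Q)\le1/2-\alpha$. Otherwise, counterexamples with $A\to\infty$ would contradict Theorem~\ref{thm:many}, because $\Ex_Qh^4\le\kappa=o(\kappa_*)$ along them. Taking $k'=\lfloor k/A\rfloor$ covers $k\ge2A^2\sqrt{n\log n}$.

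For smaller $k$ we have $r_k\le CH$. So Proposition~\ref{prop:few} applies whenever $k$ exceeds a constant.

Finally, for bounded $k$ we have $r_k\le Cn$. Let $\prob_0$ be the one-block model with parameter $(\lambda_++\lambda_-)/2$. For a single dyad, $1+\chi^2$ equals $\cosh(\Delta^2/(\mu-\Delta))$ in the Poisson case, and $\frac12(1+2\Delta^2)^N+\frac12(1-2\Delta^2)^N$ in the labeled case. Both are at most $\cosh(2\Delta^2/\omega)$. Hence $1+\chi^2(\Q\|\prob_0)\le\exp(n^2\Delta^4/\omega^2)$, which is close to one for small $c$.
\end{proof}

The assumption $N\ge2$ cannot be dropped, by the following elementary observation.

\begin{prop}\label{prop:simple}
For labeled networks with $N=1$, including simple graphs, $\rho^2\ge(1/4-o(1))n^2$ for all $k\le n/\log n$.
\end{prop}

\begin{proof}
Let $\lambda_\pm$ be two coordinate unit vectors, so that $\Delta^2=1/2$. Then $\Q$ is itself a one-block model, and Lemma~\ref{lem:reduce} applies.
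\end{proof}

The rule proposed in \cite{ABKOP} selects the smallest number of blocks that is not rejected. With Algorithm~\ref{alg}, this rule has a guarantee even when no small blockmodel is correct.

\begin{cor}
Let $\hat k$ be the smallest $k<n$ that Algorithm~\ref{alg} does not reject, with $\hat k=n$ if there is none. For $n\ge n_0$ and every $\lambda$,
\[
\prob\big(d_{\hat k}(\lambda)^2\le C\omega r_{\hat k}\big)\ge1-\alpha .
\]
If $d_k(\lambda)=0$, then $\prob(\hat k\le k)\ge1-\alpha$. If also $d_{k-1}(\lambda)^2>C\omega r_{k-1}$, then $\prob(\hat k=k)\ge1-2\alpha$.
\end{cor}

\begin{proof}
In the proof of Theorem~\ref{thm:power}(a), the exceptional event of probability $\alpha/2$ does not depend on $k$. The other exceptional events have total probability at most $n2^{1-n}$ over all $k$. This proves the first claim. The second is Proposition~\ref{prop:level}. The third follows because $d_k(\lambda)$ decreases and $r_k$ increases with $k$.
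\end{proof}

\section{Discussion}

With a known assignment, the term $U_z$ in \eqref{eq:decomp} has standard deviation $O(\omega k)$, and Chebyshev's inequality shows that a misfit of order $\omega n$ is detectable. Theorem~\ref{thm:main} says that a latent assignment multiplies this by a factor of order $\log2k+k\sqrt{\log(2k)/n}$, up to the trivial cap. In the many-block regime, conditioning on the fiber and taking the most favorable assignment cost nothing more, to first order.

Three cases remain open. We have not identified the constant for $k=O(\sqrt{n\log n})$, where the linear term $I_z$ is no longer negligible. We have not identified it for Poisson networks with $\mu=O(\sqrt{n\log k}/k)$. Our matching lower bounds also stop at $k=n/\log n$, although the test and its power guarantee apply to all $k$.

Algorithm~\ref{alg} searches exponentially many assignments, so our results describe statistical limits and do not give a fast procedure. Remark~\ref{rmk:lowdeg} suggests that some computational cost is intrinsic. For fixed $\omega$, low-degree statistics fail to separate a null mixture from alternatives at squared distances $o(\omega nk^{1/3})$. This scale is much larger than $\omega r_k$ when $1\ll k\ll(n/\log n)^{3/4}$. Such a failure is evidence of hardness in the sense of \cite{HS}, though not a proof. The best separation achievable in polynomial time is unknown.

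\paragraph{Algebraic statistics of the test.}
The statistic $\GoF$ is the same function on every fiber. Its reference distribution depends on $z$ only through the block sizes and the totals $T_{ij}$. For Poisson networks, the Markov move that transfers an edge from dyad $f$ to dyad $e$ changes it by $2(g_e-g_f+1)$. A chain across fibers, as envisaged in \cite{ABKOP}, could therefore serve as a search for one admissible assignment with $p(z,g)>\alpha/2$. Any such assignment certifies that the test does not reject, whether or not the search has converged.

\begin{thebibliography}{99}
\bibitem{ABKOP} F. Almendra-Hern\'andez, M. Bakenhus, V. Karwa, M. Ogawa and S. Petrovi\'c (2025). Non-asymptotic goodness-of-fit tests and model selection in valued stochastic blockmodels. arXiv preprint, October 2025.
\bibitem{AV} E. Arias-Castro and N. Verzelen (2014). Community detection in dense random networks. \emph{Ann. Statist.} 42.
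\bibitem{BMNN} J. Banks, C. Moore, J. Neeman and P. Netrapalli (2016). Information-theoretic thresholds for community detection in sparse networks. \emph{COLT}.
\bibitem{Baraud} Y. Baraud (2002). Non-asymptotic minimax rates of testing in signal detection. \emph{Bernoulli} 8.
\bibitem{BB} R. L. Berger and D. D. Boos (1994). P values maximized over a confidence set for the nuisance parameter. \emph{J. Amer. Statist. Assoc.} 89.
\bibitem{BLM} S. Boucheron, G. Lugosi and P. Massart (2013). \emph{Concentration Inequalities}. Oxford University Press.
\bibitem{CV} A. Carpentier and N. Verzelen (2019). Adaptive estimation of the sparsity in the Gaussian vector model. \emph{Ann. Statist.} 47.
\bibitem{DS} P. Diaconis and B. Sturmfels (1998). Algebraic algorithms for sampling from conditional distributions. \emph{Ann. Statist.} 26.
\bibitem{GLZ} C. Gao, Y. Lu and H. H. Zhou (2015). Rate-optimal graphon estimation. \emph{Ann. Statist.} 43.
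\bibitem{HS} S. B. Hopkins and D. Steurer (2017). Efficient Bayesian estimation from few samples: community detection and related problems. \emph{FOCS}.
\bibitem{IS} Yu. I. Ingster and I. A. Suslina (2003). \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer.
\bibitem{JKTW} J. Jin, Z. T. Ke, J. Tang and J. Wang (2025). Network goodness-of-fit for the block-model family. arXiv:2502.08609.
\bibitem{JP} K. Joag-Dev and F. Proschan (1983). Negative association of random variables, with applications. \emph{Ann. Statist.} 11.
\bibitem{Karwa} V. Karwa, D. Pati, S. Petrovi\'c et al. (2024). Monte Carlo goodness-of-fit tests for degree corrected and related stochastic blockmodels. \emph{J. R. Stat. Soc. B} 86.
\bibitem{KTV} O. Klopp, A. B. Tsybakov and N. Verzelen (2017). Oracle inequalities for network models and sparse graphon estimation. \emph{Ann. Statist.} 45.
\bibitem{Lei} J. Lei (2016). A goodness-of-fit test for stochastic block models. \emph{Ann. Statist.} 44.
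\bibitem{NZ} J. Niles-Weed and I. Zadik (2020). The all-or-nothing phenomenon in sparse tensor PCA. \emph{NeurIPS}.
\bibitem{Paninski} L. Paninski (2008). A coincidence-based test for uniformity given very sparsely sampled discrete data. \emph{IEEE Trans. Inform. Theory} 54.
\bibitem{PW} R. F. Potthoff and M. Whittinghill (1966). Testing for homogeneity, I and II. \emph{Biometrika} 53.
\bibitem{Tal} M. Talagrand (1995). Concentration of measure and isoperimetric inequalities in product spaces. \emph{Publ. Math. IH\'ES} 81.
\bibitem{YWM} E. Yanchenko, J. P. Williams and R. Martin (2026). Universal inference for model selection on networks. arXiv:2606.30981.
\bibitem{ZA} L. Zhang and A. A. Amini (2023). Adjusted chi-square test for degree-corrected block models. \emph{Ann. Statist.} 51.
\end{thebibliography}

\end{document}
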